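# Least-Order Non-Minimal Realizations for Data-Driven Control of Continuous-Time MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies output-feedback design for an unknown continuous-time linear plant from one noise-free input-output trajectory. Let the plant be stabilizable and detectable, with order $n$, $m$ inputs, and observability index $\nu$, and let the input be exciting of order $n+\nu+1$. We select from the data a filter of order at most $n+m\nu$ and obtain a feasible linear matrix inequality (LMI) whose solutions all give stabilizing controllers. Neither the order nor the observability indices need to be known, and the indices may be unequal. Under a non-resonance condition and stronger excitation, the design also achieves output regulation with an unknown neutrally stable exosystem, for almost every exosystem state in the experiment. For minimal plants, we prove that $n+m\nu$ is the least order of a stable linear filter that reproduces the output of all nearby plants. Finally, a single filter gives a controllable canonical realization of all minimal plants with a given unordered list of positive observability indices if and only if these indices are equal.

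**Index Terms.** Data-driven control, output regulation, non-minimal realizations, observability indices, linear matrix inequalities.

## I. Introduction

A controller can be computed from measurements by solving an LMI in which data matrices replace the model [2], [3]. In continuous time, the natural data are states and their derivatives, which are rarely measured. One remedy is to pass the input and the output through a stable filter and to regard the filter state as the state of a larger realization of the plant. This raises two questions: which filters are suitable, and how small can they be?

*Data-Driven Control via Non-Minimal Realizations.* Bosso, Borghesi, Iannelli, Notarstefano, and Teel [1] formalized this approach, starting from the filters of adaptive observers [5] and an LMI of [4]. For a controllable and observable plant, their LMI yields a stabilizer under a rank condition on the filtered data. If the exosystem is known, it also yields a regulator. Their filter has order $(p+m)\nu$, where $p$ is the number of outputs, and is constructed when all observability indices equal $\nu$. They leave the general case open.

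*Unequal Observability Indices.* Gao et al. [6] stabilize controllable and observable plants with arbitrary indices, using a filter of order $n^2(p+m)$ and the knowledge of $n$. They ask for smaller filters and for a design that does not use $n$. The order is also taken as known in [7]. For linear quadratic control, Xie et al. [8] and Chen et al. [9] compress the classical filter of order $n(p+m)$ by QR decompositions. This leaves $n(m+1)$ filter states in general, and [10] generates that many directly for stabilizable and observable plants. In discrete time, Alsalti, Lopez, and Müller [11] extract a state of dimension $n+m\nu$ from past samples.

In other directions, noisy data are treated in [12], [13], regulation from input-output data in [14], and an unknown exosystem, by adaptation, in [15]. Shared realizations of finite sets of known systems are studied in [16]. We are not aware of earlier lower bounds for the filters considered here.

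*Article Contribution.* All results concern noise-free data.

*1)* We extend the stabilization theorem of [1] to all stabilizable and detectable plants, with unknown order and unknown, arbitrary observability indices. The rank condition is replaced by an excitation condition on the input alone. The controller has order at most $n+m\nu$, which is below $n(m+1)$ whenever $\operatorname{rank}C\ge2$. As in [8], [9], [11], we discard redundant signals. In addition, we stop adding filters as soon as the data allow it.

*2)* Under non-resonance, we extend the regulation theorem of [1] to the same plants and to an unknown neutrally stable exosystem. The exogenous signal present in the experiment is always handled. For almost every such signal, so are all the others.

*3)* For a minimal plant, we characterize the filter matrices, with spectrum disjoint from the plant's, that can give a controllable realization of all nearby plants. It follows that the order $n+m\nu$ is optimal among filters that reproduce the output of all nearby plants, and also for designs that choose from a countable family of such linear filters.

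*4)* We determine what a filter fixed in advance can do. To reproduce all minimal plants of order $n$, it needs order $n(p+m)$. It can give a controllable realization of all minimal plants with a given unordered list of positive indices only if the indices are equal. In this sense, the uniformity assumption of [1] is necessary for a fixed filter.

*Article Organization.* Section II states the problems and Section III introduces the realizations. Sections IV and V treat stabilization and regulation. Section VI contains the optimality results, Section VII gives examples, and Section VIII concludes. The longer proofs are in the Appendix.

*Notation.* The spectrum of $F$ is $\sigma(F)$, and $\mathcal R(F,G)$ is the reachable subspace of $(F,G)$. The invariant polynomials of $F$ are $f_1,f_2,\dots$, ordered so that $f_{i+1}\mid f_i$ and padded with ones. The $i$th unit vector is $\mathbf e_i$. Real subspaces are complexified when needed.

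## II. Problem Statement

### A. Data-Driven Stabilization

Consider the unknown plant
$$\dot x=Ax+Bu,\qquad y=Cx,\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $y\in\mathbb R^p$. It is *minimal* if it is controllable and observable.

Let $\mathcal O_k=\operatorname{col}(C,\dots,CA^{k-1})$, with $\operatorname{rank}\mathcal O_0=0$. The observability index $\nu$ is the least $k\ge1$ with $\operatorname{rank}\mathcal O_{k+1}=\operatorname{rank}\mathcal O_k$. The $i$th observability index $\nu_i$ is the number of $k\ge1$ with $\operatorname{rank}\mathcal O_k-\operatorname{rank}\mathcal O_{k-1}\ge i$. Thus the indices are sorted, $\nu_1\ge\dots\ge\nu_p\ge0$, and are not attached to particular outputs. For an observable plant, $\nu_1=\nu$ and $\sum_i\nu_i=n$.

**Assumption 1.** $(A,B)$ is stabilizable and $(C,A)$ is detectable.

This assumption is necessary for stabilization. The dataset is one trajectory $(u(t),y(t))$, $t\in[0,\tau]$, with $\tau>0$, $u$ continuous, and $x(0)$ arbitrary. We seek a linear output-feedback controller, computed from the dataset alone, that makes the closed loop exponentially stable. We use the excitation notion of [17], with derivatives taken in the sense of distributions.

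**Definition 1.** The input is *exciting of order $r$* if no nonzero $\rho\in\mathbb R[s]^{1\times m}$ of degree less than $r$ satisfies $\rho(d/dt)u=0$ on $(0,\tau)$.

The input $u_i(t)=1/(t+i)$, $i=1,\dots,m$, is exciting of every order, because the derivatives of its entries are linearly independent rational functions.

### B. Data-Driven Output Regulation

Suppose now that the data come from
$$\dot x=Ax+Bu+Pw,\qquad y=Cx+Qw,\qquad \dot w=Sw,\tag{2}$$
where $w\in\mathbb R^l$ is not measured. All matrices, including $S$, and the dimension $l$ are unknown. The first $q$ entries of $y$ form the regulated output $e=C_ex+Q_ew$.

**Assumption 2.** $S$ is diagonalizable over $\mathbb C$ with $\sigma(S)\subset \mathrm i\mathbb R$, and
$$\operatorname{rank}\begin{bmatrix}A-sI&B\\C_e&0\end{bmatrix}=n+q\qquad\text{for all }s\in\sigma(S).$$

We seek a controller that stabilizes the loop when $w=0$ and ensures $e(t)\to0$ for all solutions of the exosystem.

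## III. Canonical Non-Minimal Realizations

A *tuning* of order $\mu$ is a triple $(F,G,L)$ with $F\in\mathbb R^{\mu\times\mu}$ Hurwitz. It defines the filter
$$\dot\zeta=F\zeta+Gu+Ly.\tag{3}$$

**Definition 2** ([1]). For a minimal plant, a tuning is *canonical* if some $\Pi$ and $H$ satisfy
$$\Pi(F+LH)=A\Pi,\qquad \Pi G=B,\qquad H=C\Pi.\tag{4}$$
It is *strong* if, in addition, $(F+LH,G)$ is controllable.

We also need a weaker notion. The cascade of (1) and (3) has matrices
$$\mathcal A=\begin{bmatrix}A&0\\LC&F\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}B\\G\end{bmatrix},$$
and we write $\mathcal R_c=\mathcal R(\mathcal A,\mathcal B)$.

**Definition 3.** A tuning *reproduces* the plant, with output matrix $H$, if $Cx=H\zeta$ for all $\operatorname{col}(x,\zeta)\in\mathcal R_c$.

In other words, $y=H\zeta$ along all trajectories that start at rest.

**Lemma 1.** *Let the plant be minimal. A canonical tuning reproduces it, and $\Pi$ is onto. Moreover:*

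1. *A tuning reproduces the plant if and only if $\mathcal R_c$ contains no vector $\operatorname{col}(x,0)$ with $x\neq0$.*
2. *A tuning is strong if and only if $\mathcal R_c=\{\operatorname{col}(\Pi\zeta,\zeta):\zeta\in\mathbb R^\mu\}$ for some $\Pi$.*
3. *If $c^\top\zeta$ vanishes on $\mathcal R_c$, then $f_1(d/dt)\,c^\top\zeta(t)=0$ along every solution of (1), (3).*

*Proof.* Equation (4) says that the graph of $\Pi$ is $\mathcal A$-invariant and contains $\operatorname{im}\mathcal B$. On this graph, the cascade is the pair $(F+LH,G)$. Since $\mathcal R_c$ projects onto the whole $x$-space, the first claim and 2) follow.

If the tuning reproduces the plant and $\operatorname{col}(x,0)\in\mathcal R_c$, then $Cx=0$, so $\operatorname{col}(Ax,0)\in\mathcal R_c$. Repeating this step, observability gives $x=0$. Conversely, if there is no such vector with $x\ne0$, then $x$ is a linear function of $\zeta$ on $\mathcal R_c$. This proves 1).

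Every class modulo $\mathcal R_c$ contains a vector $\operatorname{col}(0,\zeta)$, on which $\mathcal A$ acts as $F$. Hence $f_1$ annihilates the map induced by $\mathcal A$ on the quotient. The class of the state evolves autonomously under this map, which proves 3). ∎

Since $F$ is Hurwitz, the PBH test shows that every uncontrollable eigenvalue of $(\mathcal A,\mathcal B)$ with $\operatorname{Re}s\ge0$ is an uncontrollable eigenvalue of $(A,B)$. This gives the next result, which replaces (4) in our stability proofs.

**Lemma 2.** *Let $(A,B)$ be stabilizable and let the tuning reproduce the plant with output matrix $H$. If $\operatorname{Re}s\ge0$ and complex vectors satisfy $sx=Ax+Bu$ and $s\zeta=F\zeta+Gu+LCx$, then $Cx=H\zeta$.*

*Proof.* The map induced by $\mathcal A$ modulo $\mathcal R_c$ is Hurwitz, and it multiplies the class of $\operatorname{col}(x,\zeta)$ by $s$. Hence that class is zero. ∎

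## IV. Data-Driven Stabilization

The filter is chosen by Algorithm 1. Its polynomial parameter $\varphi$ equals $1$ for stabilization and will carry the exogenous frequencies in Section V. Linear dependence refers to functions on $[0,\tau]$, so it can be tested on Gram matrices.

> **Algorithm 1: Filter Selection**
>
> *Initialization.* Fix distinct numbers $\lambda_1,\lambda_2,\ldots>0$ and a real monic polynomial $\varphi$ of degree $d\ge0$ with simple roots in $\mathrm i\mathbb R$. Let $g_k(s)=\prod_{j\le k}(s+\lambda_j)$.
>
> *Filtering.* For $k=1,2,\dots$, simulate $\dot z_k=-\lambda_kz_k+\operatorname{col}(y,u)$ with $z_k(0)=0$. Let the entries of $\chi(t)\in\mathbb R^{k+d}$ be a basis of the solutions of the scalar equation with characteristic polynomial $g_k\varphi$. Stop at the first $k$ such that each entry of $y$ lies in the span of the entries of $\chi,z_1,\dots,z_k$.
>
> *Selection.* Keep a maximal set of entries of $z_1,\dots,z_k$ that is linearly independent modulo the entries of $\chi$. Stack them in $\zeta\in\mathbb R^\mu$. They obey (3) with known $G$, $L$, and a known diagonal $F$.

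The analysis uses a version of the fundamental lemma that does not need controllability. Such versions appear in [18] for discrete time and in [19] for continuous time. We include a proof.

**Lemma 3.** *Let $\dot\theta=\Theta\theta+\Psi u$, and let $u$ be exciting of an order larger than the degree of the minimal polynomial $a$ of $\Theta$. Then the vectors $\operatorname{col}(\theta(t),u(t))$, $t\in[0,\tau]$, span $\mathcal R(\Theta,[\Psi\ \ \theta(0)])\times\mathbb R^m$.*

*Proof.* They clearly lie in this space. Suppose that $c^\top\theta+b^\top u\equiv0$. Applying $a(d/dt)$ gives $\rho(d/dt)u=0$, where
$$\rho(s)=a(s)\big(c^\top(sI-\Theta)^{-1}\Psi+b^\top\big)$$
is a polynomial of degree at most $\deg a$. Hence $\rho=0$, so $b=0$ and $c$ annihilates $\mathcal R(\Theta,\Psi)$. Then $c^\top e^{\Theta t}\theta(0)\equiv0$, so $c$ also annihilates $\mathcal R(\Theta,\theta(0))$. ∎

**Proposition 1.** *Let the data come from (1) with $\varphi=1$, or from (2) with $\varphi(S)=0$, for arbitrary $A,B,C$. Let $u$ be exciting of order $n+\nu+d+1$. Then Algorithm 1 stops with $k\le\nu$ and $\mu\le n+m\nu$, and $y=H\zeta+E\chi$ on $[0,\tau]$ for some $H$ and $E$. Moreover:*

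1. *The entries of $\operatorname{col}(\chi,\zeta,u)$ are linearly independent.*
2. *The tuning reproduces $(A,B,C)$ with output matrix $H$.*
3. *Every uncontrollable eigenvalue of $(F+LH,G)$ with $\operatorname{Re}s\ge0$ is an uncontrollable eigenvalue of $(A,B)$.*

The proof is in Appendix II. The gain is now computed with the LMI of [1], [4].

> **Algorithm 2: Data-Driven Stabilization**
>
> *Data batches.* Run Algorithm 1 with $\varphi=1$. Let the columns of $\mathcal X,\mathcal Z,\dot{\mathcal Z},\mathcal U$ be samples of $\chi,\zeta,\dot\zeta,u$, with $\dot\zeta$ evaluated from (3). Choose the instants so that $\operatorname{col}(\mathcal X,\mathcal Z,\mathcal U)$ has full row rank.
>
> *Gain computation.* Find $\mathcal P=\mathcal P^\top$ and $\mathcal Q$ such that
> $$\mathcal P\succ0,\qquad \dot{\mathcal Z}\mathcal Q+\mathcal Q^\top\dot{\mathcal Z}^\top\prec0,\qquad\mathcal X\mathcal Q=0,\qquad\mathcal Z\mathcal Q=\mathcal P,\tag{5}$$
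> and set $K=\mathcal U\mathcal Q\mathcal P^{-1}$.
>
> *Deployment.* Use the filter (3), from any initial state, with $u=K\zeta$.

**Theorem 1.** *Let Assumption 1 hold and let $u$ be exciting of order $n+\nu+1$. Then, for every $x(0)$:*

1. *The selection stops with $k\le\nu$ and $\mu\le n+m\nu$. There are $k+\mu+m$ sampling instants that give full row rank, and (5) is feasible for any instants that do.*
2. *Every solution of (5) gives an exponentially stable closed loop.*
3. *If the plant is minimal, then $k=\nu$ and the selected tuning is strong.*

*Proof.* *1)* The bounds and the existence of the instants follow from Proposition 1, which also shows that $(F+LH,G)$ is stabilizable. The batches satisfy
$$\dot{\mathcal Z}=LE\mathcal X+(F+LH)\mathcal Z+G\mathcal U.\tag{6}$$
We now argue as in [1], [2]. Choose $K$ and $\mathcal P\succ0$ such that $(F+LH+GK)\mathcal P$ has a negative definite symmetric part. By the rank property, some $\mathcal Q$ satisfies $\operatorname{col}(\mathcal X,\mathcal Z,\mathcal U)\mathcal Q=\operatorname{col}(0,\mathcal P,K\mathcal P)$. By (6), it solves (5).

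*2)* For any solution, (6) gives $\dot{\mathcal Z}\mathcal Q=(F+LH+GK)\mathcal P$, so $F+LH+GK$ is Hurwitz. Suppose that $\operatorname{col}(x,\zeta)$ is a closed-loop eigenvector with $\operatorname{Re}s\ge0$. Lemma 2 gives $Cx=H\zeta$. Hence $s\zeta=(F+LH+GK)\zeta$, and $\zeta=0$. Then $Ax=sx$ and $Cx=0$, so $x=0$ by detectability, a contradiction.

*3)* If $c^\top\zeta$ vanishes on $\mathcal R_c$, then $c^\top\zeta(t)$ lies in the span of the entries of $\chi$ by Lemma 1.3. Hence $c=0$, and $\mathcal R_c$ projects onto $\mathbb R^\mu$. By Lemma 1.1 it is a graph, so the tuning is strong. Finally, $\Pi F=(A-\Pi LC)\Pi$ with $\Pi$ onto, so $g_k(A-\Pi LC)=0$. Output injection preserves the observability index, hence $\nu\le k$. ∎

**Remark 1.** With an input that is exciting of every order, Algorithm 2 needs no bound on $n$ or $\nu$. No weaker input suffices in the absence of such a bound. Indeed, let $\rho(d/dt)u=0$ with $\rho\ne0$ of degree $r$, and pick $a>0$ with $a\notin\sigma(A)$ and $\rho(a)\neq0$. A minimal realization of $\rho(s)/(s-a)^{r+1}$, driven by $u$, has zero output from a suitable initial state. Add $\varepsilon\ne0$ times this output to $y_1$. The new plant satisfies Assumption 1 and produces the same data. For any given controller and small $\varepsilon$, its closed loop has an eigenvalue near $a$.

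## V. Data-Driven Output Regulation

We first treat $w$ as part of the plant state and find the frequencies with the data-based Hautus test of [3]. We then add the classical internal model [20], as in [1].

> **Algorithm 3: Data-Driven Output Regulation**
>
> *Frequency detection.* Form the batches of Algorithm 2. Let
> $$\Omega=\{s\in\mathrm i\mathbb R:\ \operatorname{rank}\operatorname{col}(\mathcal X,\dot{\mathcal Z}-s\mathcal Z)<k+\mu\}.$$
> Set $d=|\Omega|$ and $\varphi(s)=\prod_{\omega\in\Omega}(s-\omega)$.
>
> *Data batches.* Run Algorithm 1 again with this $\varphi$. Take a controllable single-input pair $(S_0,\Gamma_0)$ with characteristic polynomial $\varphi$, and set $\Phi=I_q\otimes S_0$ and $\Gamma=I_q\otimes\Gamma_0$. Simulate $\dot\eta=\Phi\eta+\Gamma e$ with $\eta(0)=0$. Form full-rank batches as before, with $\operatorname{col}(\zeta,\eta)$ in place of $\zeta$.
>
> *Gain computation and deployment.* Solve (5). Use the new filter and the internal model with $u=K\operatorname{col}(\zeta,\eta)$.

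**Theorem 2.** *Let Assumptions 1 and 2 hold and let $u$ be exciting of order $2(n+l)+1$. Then, for every $x(0)$ and $w(0)$:*

1. *All steps of Algorithm 3 can be carried out, $\Omega\subset\sigma(S)$, and the controller has order at most $n+m\nu+dq$.*
2. *Every solution of (5) gives a closed loop that is exponentially stable when $w=0$. For the exogenous signal of the experiment, $e(t)\to0$ from all initial states of the plant and the controller.*
3. *If $w(0)$ lies outside a finite union of proper subspaces of $\mathbb R^l$ that depends only on (2), then $e(t)\to0$ for every solution of the exosystem.*

The proof is in Appendix II. Some restriction on $w(0)$ is unavoidable in 3), since an experiment with $w(0)=0$ carries no information on $S$.

## VI. Design of Canonical Non-Minimal Realizations

We now ask whether a smaller filter, or one fixed before the experiment, could do the same job. The lower bounds assume only Definition 3, so they apply in particular to canonical tunings. They concern filters of this kind, not arbitrary stabilizing controllers. The proofs of the two theorems are in Appendix II.

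### A. Tunings for a Neighborhood of Plants

Consider the following conditions on the invariant polynomials of $F$:
$$\sum_{i=1}^j\deg f_{m+i}\ \ge\ \sum_{i=1}^j\nu_i,\qquad j=1,\dots,p,\tag{7}$$
$$\sum_{i>m}\deg f_i=n.\tag{8}$$

**Theorem 3.** *Let $(A,B,C)$ be minimal, and let $F$ be Hurwitz with $\sigma(F)\cap\sigma(A)=\emptyset$.*

1. *Suppose that $(F,G,L)$ reproduces $(A,B',C)$ for all $B'$ in a set not contained in a proper algebraic subset of $\mathbb R^{n\times m}$. Then (7) holds and $\mu\ge n+m\nu$. If the tuning is strong for all these plants, then (8) holds as well.*
2. *If (7) and (8) hold, there exist $G$ and $L$ such that $(F,G,L)$ is strong for every plant in a neighborhood of $(A,B,C)$.*

Thus (7) and (8) are Rosenbrock's conditions for assigning the invariant polynomials of an observer, shifted by $m$ places. In particular, $F$ must contain $m+1$ copies of a polynomial of degree at least $\nu$.

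**Corollary 1.** *Let $(A,B,C)$ be minimal.*

1. *The least order of a tuning that reproduces all plants in some neighborhood of $(A,B,C)$ is $n+m\nu$. A strong tuning attains it.*
2. *Fix countably many tunings of order less than $n+m\nu$. For all but countably many $\alpha\in\mathbb R$, and then for almost all $B'$, the plant $(A+\alpha I,B',C)$ is minimal, has the same observability indices, and is reproduced by none of them.*

*Proof.* A shift of $A$ preserves minimality and the indices. It separates $\sigma(A)$ from the spectra of all the tunings, except for countably many $\alpha$. Theorem 3.1 then gives 2) and the lower bound in 1). For attainment, choose the $\lambda_j$ outside $\sigma(-A)$ and apply Theorem 3.2 with $f_1=\dots=f_m=g_\nu$ and $f_{m+i}=g_{\nu_i}$. ∎

Algorithm 1 chooses from a countable family of tunings. By Corollary 1, no design of this type has a better order guarantee than Theorem 1, even if it is told the observability indices.

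### B. Tunings Fixed Before the Experiment

**Theorem 4.** *Fix $m$ and $p$.*

1. *The least order of a tuning that reproduces every minimal plant of order $n$ is $n(p+m)$.*
2. *Let $\nu_1\ge\dots\ge\nu_p\ge1$. There is a tuning that is strong for every minimal plant with these observability indices if and only if $\nu_1=\nu_p$.*

The upper bound in 1) is the classical filter [5], and the "if" part of 2) is [1, Thms. 3 and 4]. The lower bound and the "only if" part are the new statements.

**Remark 2.** If a canonical tuning is not strong, some $c\ne0$ makes $c^\top\zeta$ vanish on $\mathcal R_c$. By Lemma 1.3, the rank condition of [1, Thm. 1] then fails on every dataset. So, for unequal indices, each fixed tuning violates the hypotheses of that theorem for some plant with those indices, whatever the experiment.

## VII. Examples

The plant in [6, Example 1] has $n=3$, $m=p=2$, and indices $(2,1)$. The filter of [6] has order $36$, the classical filter has order $12$, and the filter of [10] has order $9$. Algorithm 1 returns at most $7$ states. By Corollary 1, six states cannot reproduce all nearby plants.

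To see how the selection depends on the plant, take $\dot y_1=-ay_1+u$ and $\ddot y_2=y_1$. Write $z_j=\operatorname{col}(z_j^1,z_j^2,z_j^u)$. The signal $y_1+(a-\lambda_j)z_j^1-z_j^u$ is a multiple of $e^{-\lambda_jt}$. Hence
$$(a-\lambda_1)z_1^1-(a-\lambda_2)z_2^1-z_1^u+z_2^u$$
lies in the span of the entries of $\chi$. This relation makes $z_2^1$ redundant when $a\neq\lambda_2$. When $a=\lambda_2$, it must be used to remove a different state.

## VIII. Conclusion

Selecting the filter from the data extends the LMI design of [1] to all stabilizable and detectable plants and, under non-resonance, to unknown neutrally stable exosystems. The filter order $n+m\nu$ is optimal in the sense of Corollary 1, and Theorem 4 shows what is lost when the filter is fixed beforehand. The selection relies on exact rank tests. Its numerical conditioning, and its combination with the robust LMIs of [12], [13], are not addressed here.

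## Appendix I: Algebraic Tools

We use three classical results.

*Rosenbrock's theorem* [21, Ch. 5]. Let $(C,A)$ be observable with indices $\nu_1\ge\dots\ge\nu_p$. Each matrix $A-JC$ has at most $p$ nontrivial invariant polynomials. Real monic polynomials $h_p\mid\dots\mid h_1$ occur as these, for some real $J$, if and only if $\sum_{i\le j}\deg h_i\ge\sum_{i\le j}\nu_i$ for all $j\le p$, with equality for $j=p$.

*Polynomial descriptions* [22, Ch. 6]. Let $D(s)$ be row reduced and let $[D(s)\ \ N(s)]$ have full row rank for all $s\in\mathbb C$. Suppose that each row of $N$ has lower degree than the same row of $D$. Then a minimal realization of $D^{-1}N$ has the row degrees of $D$ as its observability indices. Moreover, $D(\lambda)\bar y=N(\lambda)\bar u$ if and only if some $\bar x$ satisfies
$$(\lambda I-A)\bar x=B\bar u,\qquad C\bar x=\bar y.\tag{9}$$

*Cyclic decomposition* [23]. The $i$th invariant polynomial of a restriction to an invariant subspace divides the $i$th invariant polynomial of the map. A cyclic subspace whose minimal polynomial equals that of the map has an invariant complement. If a pair with $m$ inputs is controllable, its state matrix has at most $m$ nontrivial invariant polynomials.

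**Lemma 4.** *Let $F$ act on a real space $\mathcal M$, with invariant polynomials $h_1,h_2,\dots$.*

1. *If an invariant subspace $\mathcal K$ has at most $m$ nontrivial invariant polynomials, then $\dim\mathcal K\le\sum_{i\le m}\deg h_i$. If equality holds, then $\mathcal K$ has invariant polynomials $h_1,\dots,h_m$ and has an invariant complement, and $\mathcal M/\mathcal K$ has invariant polynomials $h_{m+1},h_{m+2},\dots$.*
2. *If $\mathcal M=\mathcal R(F,[G\ \ X])$, where $G$ has $m$ columns, then $\mathcal K=\mathcal R(F,G-XB)$ attains equality for all $B$ outside a proper algebraic set.*

*Proof.* *1)* Divisibility gives the inequality. In case of equality, it also identifies the invariant polynomials of $\mathcal K$. Then $\mathcal K$ contains a cyclic subspace $\mathcal C$ with minimal polynomial $h_1$. If $\mathcal M'$ is an invariant complement of $\mathcal C$, then $\mathcal K=\mathcal C\oplus(\mathcal K\cap\mathcal M')$. By uniqueness of elementary divisors, $\mathcal M'$ and $\mathcal K\cap\mathcal M'$ have invariant polynomials $h_2,h_3,\dots$ and $h_2,\dots,h_m$. Induction on $m$ concludes.

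*2)* The space $\operatorname{im}[G\ \ X]$ generates $\mathcal M$. It is therefore not contained in any of the proper invariant subspaces $\ker(h_1/\pi)(F)$, where $\pi$ ranges over the prime factors of $h_1$. Hence it contains a vector with minimal polynomial $h_1$. Pass to the quotient by the cyclic subspace of this vector, and repeat. After $m$ steps, we have $V$ and $W$ such that $\mathcal R(F,GV-XW)$ attains equality. Equality is the non-vanishing of some minor, so $V$ can be perturbed to be invertible. Then $B=WV^{-1}$ attains equality, and so does every $B$ outside the zero set of a nonzero polynomial. ∎

**Lemma 5.** *Let the plant be minimal, with $\sigma(A)\cap\sigma(F)=\emptyset$. Let $X$ solve $XA-FX=LC$, and set $\mathcal K=\mathcal R(F,G-XB)$. The tuning reproduces the plant if and only if the map $\mathbb R^n\to\mathbb R^\mu/\mathcal K$ induced by $X$ is injective. It is strong if and only if this map is bijective.*

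*Proof.* The variable $\kappa=\zeta-Xx$ obeys $\dot\kappa=F\kappa+(G-XB)u$. Since the spectra are disjoint,
$$\mathcal R_c=\{\operatorname{col}(x,Xx+\kappa):x\in\mathbb R^n,\ \kappa\in\mathcal K\}.$$
Now apply Lemma 1. ∎

## Appendix II: Technical Proofs

### A. Proof of Proposition 1

*1) Termination.* Write $CA^\nu=\sum_{j<\nu}M_jCA^j$, and set $D(s)=s^\nu I-\sum_{j<\nu}M_js^j$. Then $N_0(s)=D(s)C(sI-A)^{-1}$ is a polynomial matrix of degree less than $\nu$. Extend $u$ by zero after $\tau$, and denote Laplace transforms by hats. Then
$$\hat y=\Big(I-\frac{D}{g_\nu}\Big)\hat y+\frac{N_0B}{g_\nu}\hat u+\frac{N_0x(0)+(N_0P+DQ)\hat w}{g_\nu}.\tag{10}$$
The coefficients of $\hat y$ and $\hat u$ on the right are strictly proper with denominator $g_\nu$. The last term is strictly proper with denominator $g_\nu\varphi$. By partial fractions, the stopping test is met at $k=\nu$, if not earlier. At the stopping index, maximality of the selection gives $y=H\zeta+E\chi$.

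*2) Order.* For each $j\le k$, the pairs $(v,b)$ with $v^\top(A+\lambda_jI)=b^\top C$ form a space of dimension at least $p$. For such a pair, the signal
$$r=v^\top x-[\,b^\top\ \ v^\top B\,]z_j$$
satisfies $\dot r=-\lambda_jr+(v^\top P-b^\top Q)w$. It therefore lies in the span of the entries of $\chi$.

The coefficient vectors of these signals are left eigenvectors, for $-\lambda_j$, of the state matrix of $\operatorname{col}(x,z_1,\dots,z_k)$. Eigenvectors for different $j$ are independent. So there are at least $kp$ independent relations, modulo $\chi$, among the $n+k(p+m)$ entries of this vector. Hence $\mu\le n+mk$.

*3) Remaining properties.* Since $\varphi(S)=0$, we have $w=T\chi$ for a matrix $T$ that involves only the modes of $\varphi$. Thus $\theta=\operatorname{col}(\chi,x,\zeta)$ obeys a linear system driven by $u$. Its state matrix is annihilated by $\varphi(s)\det(sI-A)g_k(s)$. By Lemma 3, the vectors $\operatorname{col}(\theta(t),u(t))$ span $\mathcal V\times\mathbb R^m$, where $\mathcal V$ is invariant and contains $\{0\}\times\mathcal R_c$. The entries of $\chi$ and $\zeta$ are independent by construction, so property 1) follows. Set
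$$\mathcal W=\{\operatorname{col}(x,\zeta):\operatorname{col}(0,x,\zeta)\in\mathcal V\}.\tag{11}$$
This space is $\mathcal A$-invariant, contains $\mathcal R_c$, and projects onto $\mathbb R^\mu$. On it, $Cx=H\zeta$, which gives property 2).

The projection onto $\zeta$ intertwines $\mathcal A|_{\mathcal W}$ with $F+LH$ and maps $\mathcal R_c$ onto $\mathcal R(F+LH,G)$. Every uncontrollable eigenvalue of $(F+LH,G)$ is thus an eigenvalue of $\mathcal A$ on $\mathcal W/\mathcal R_c$. It is therefore uncontrollable for $(\mathcal A,\mathcal B)$, and the observation before Lemma 2 gives property 3). ∎

### B. Proof of Theorem 2

*1) Detected frequencies.* Regard (2) as a plant of the form (1) with state $\operatorname{col}(x,w)$. Its order and observability index are at most $n+l$, so Proposition 1 applies. In this step, $\mathcal A$, $\mathcal R_c$, and $\mathcal W$ refer to this enlarged plant. By (6) and the full rank of the batches, $\Omega$ is the set of uncontrollable imaginary eigenvalues of $(F+LH,G)$. It is closed under conjugation, and Proposition 1.3 gives $\Omega\subset\sigma(S)$.

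For $s\in\sigma(S)$, let $w_s$ be the component of $w(0)$ in $\ker(S-sI)$. Define
$$\mathcal H_s=\{v\in\ker(S-sI):\ (A-sI)x+Pv=0\ \text{ and }\ Cx+Qv=0\ \text{ for some }x\}.$$
We claim that
$$s\in\sigma(S)\setminus\Omega\quad\Longrightarrow\quad w_s\in\mathcal H_s.\tag{12}$$

Let $\xi$ be the component of $\operatorname{col}(x(0),w(0),0)$ in the generalized eigenspace of $\mathcal A$ for $s$. The dynamics of $\chi$ are decoupled and Hurwitz, so $\operatorname{col}(0,\xi)$ is a spectral component of $\theta(0)$. Hence $\xi\in\mathcal W$.

Since $s\notin\Omega$, the generalized eigenspace of $F+LH$ for $s$ lies in $\mathcal R(F+LH,G)$. So some $\xi'\in\mathcal R_c$, in the generalized eigenspace of $\mathcal A$ for $s$, has the same $\zeta$-component as $\xi$. Vectors of $\mathcal R_c$ have zero $w$-component. Therefore $\xi-\xi'=\operatorname{col}(x,w_s,0)\in\mathcal W$ for some $x$.

The vectors of $\mathcal W$ with $\zeta=0$ form an invariant subspace on which $Cx+Qw=0$. Applying $\mathcal A-sI$ to $\xi-\xi'$ gives $\operatorname{col}(x',0,0)$, with $x'=(A-sI)x+Pw_s$. Thus $x'$ is unobservable and lies in the generalized eigenspace of $A$ for $s$. Detectability gives $x'=0$, which proves (12).

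For $s\notin\Omega$, let $x_s$ be the vector associated with $w_s$ in the definition of $\mathcal H_s$. It is unique by detectability, so $\sum_{s\in\sigma(S)\setminus\Omega}x_se^{st}$ is real. Subtracting this sum from $x(t)$ shows that the same data are produced by (2) with $S$ restricted to $\ker\varphi(S)$. Proposition 1 therefore applies to the second run of Algorithm 1. From now on, $F,G,L,H$ refer to that run, and $H_e$ denotes the first $q$ rows of $H$.

*2) The augmented pair.* We show that
$$F_a=\begin{bmatrix}F+LH&0\\\Gamma H_e&\Phi\end{bmatrix},\qquad G_a=\begin{bmatrix}G\\0\end{bmatrix}$$
is stabilizable. Suppose that $[\,b^*\ \ a^*\,]$ is a left eigenvector of $F_a$ with $\operatorname{Re}s\ge0$ and $b^*G=0$. Since $(F+LH,G)$ is stabilizable, $a\neq0$. Hence $s\in\Omega$ and $a^*\Gamma\neq0$.

By Assumption 2, there are $x,u$ with $sx=Ax+Bu$ and $a^*\Gamma C_ex\ne0$. Put $\zeta=(sI-F)^{-1}(Gu+LCx)$. Lemma 2 gives $H\zeta=Cx$, so $(F+LH-sI)\zeta=-Gu$. Then
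$$0=b^*(F+LH-sI)\zeta+a^*\Gamma H_e\zeta=a^*\Gamma C_ex,$$
a contradiction.

Next, apply Lemma 3 to $\operatorname{col}(\chi,x,\zeta,\eta)$. Its state matrix is annihilated by a polynomial of degree $n+k+2d\le2(n+l)$. A linear relation among $\chi,\zeta,\eta,u$ therefore has no $u$-term, and its coefficients on $\operatorname{col}(\zeta,\eta)$ annihilate $\mathcal R(F_a,G_a)$. By stabilizability, this subspace contains $\{0\}\times\mathbb R^{dq}$, which is invariant with imaginary spectrum. So the relation has no $\eta$-term, and it is trivial by Proposition 1.1. Full-rank batches thus exist.

The batches satisfy $\dot{\mathcal Z}=E_a\mathcal X+F_a\mathcal Z+G_a\mathcal U$ for some $E_a$. As in Theorem 1, (5) is feasible and each solution makes $F_a+G_aK$ Hurwitz. If $\operatorname{col}(x,\zeta,\eta)$ is a closed-loop eigenvector with $\operatorname{Re}s\ge0$, Lemma 2 gives $Cx=H\zeta$. Then $\zeta=0$ and $\eta=0$, and detectability gives $x=0$. Hence the closed loop is exponentially stable.

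*3) Regulation.* By stability and linearity, it suffices to examine the steady state for $w=ve^{st}$, $v\in\ker(S-sI)$.

If $s\in\Omega$, the steady-state amplitudes satisfy $(sI-\Phi)\bar\eta=\Gamma\bar e$. Take a left eigenvector $a^*$ of $S_0$ for $s$, and multiply by $I_q\otimes a^*$. Since $a^*\Gamma_0\neq0$, we obtain $\bar e=0$. If $v\in\mathcal H_s$, the steady state has $y=0$ and zero controller state. Together with (12), this proves statement 2).

For statement 3), exclude the proper subspaces $\{w(0):w_s\in\mathcal H_s\}$, one for each $s$ with $\mathcal H_s\neq\ker(S-sI)$. By (12), every $s\in\sigma(S)$ then satisfies $s\in\Omega$ or $\mathcal H_s=\ker(S-sI)$. ∎

### C. Proof of Theorem 3

*1) Necessity.* Take $X$ from Lemma 5. It does not depend on $B'$. Let $\mathcal M=\mathcal R(F,[G\ \ X])$, with invariant polynomials $h_i\mid f_i$. In the given set, choose $B'$ such that $(A,B')$ is controllable and Lemma 4.2 applies. Set $\mathcal K=\mathcal R(F,G-XB')$.

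The map $\bar F$ induced on $\mathcal M/\mathcal K$ has invariant polynomials $h_{m+1},h_{m+2},\dots$. By Lemma 5, the map $\bar X:\mathbb R^n\to\mathcal M/\mathcal K$ induced by $X$ is injective. The map $\bar XA-\bar F\bar X$ vanishes on $\ker C$, so it equals $\bar LC$ for some $\bar L$.

Let $\dim\mathcal M/\mathcal K=n+r$, and choose a basis in which $\bar X=\operatorname{col}(I_n,0)$. Then, for some $J$,
$$\bar F=\operatorname{diag}(A,0_r)-J\operatorname{diag}(C,I_r).$$
The pair $(\operatorname{diag}(C,I_r),\operatorname{diag}(A,0_r))$ is observable. Its indices are $\nu_1,\dots,\nu_p$ together with $r$ ones. Rosenbrock's theorem gives (7) for the $h_i$, and hence for the $f_i$. Consequently,
$$\mu\ \ge\ m\deg f_{m+1}+\sum_{i=1}^p\deg f_{m+i}\ \ge\ m\nu+n.$$
If the tuning is strong, Lemma 5 gives $\mathcal M=\mathbb R^\mu$ and $r=0$, which is (8).

*2) Sufficiency.* We refine the Sylvester-equation construction of [10]. By (7) and (8), $f_i=1$ for $i>m+p$, and Rosenbrock's theorem gives $J$ such that $F_o=A-JC$ has invariant polynomials $f_{m+1},\dots,f_{m+p}$. Let $(F_u,G_u)$ be the direct sum of controllable single-input pairs with characteristic polynomials $f_1,\dots,f_m$. Up to similarity, $F=\operatorname{diag}(F_o,F_u)$. In these coordinates, take $G=\operatorname{col}(0,G_u)$ and $L=\operatorname{col}(J,0)$.

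A plant $(A',B',C')$ near $(A,B,C)$ is minimal, and its spectrum avoids $\sigma(F)$. For it, $X=\operatorname{col}(X_o,0)$ with $X_oA'-F_oX_o=JC'$. The matrix $X_o$ is near $I_n$, hence invertible.

The space $\mathcal K=\mathcal R(F,G-XB')$ projects onto the state space of $F_u$. By Lemma 4.1, its dimension does not exceed that of this state space. So $\mathcal K$ is a complement of $\operatorname{im}X=\mathbb R^n\times\{0\}$, and the tuning is strong by Lemma 5. ∎

### D. Proof of Theorem 4.1

Identity (10) holds with $n$ in place of $\nu$. Hence the filters $z_1,\dots,z_n$ reproduce every plant of order $n$.

Now let $\mu<n(p+m)$. There are vectors $a_j\in\mathbb R^p$ and $b_j\in\mathbb R^m$, not all zero, such that
$$\sum_{j<n}F^j(La_j+Gb_j)=0.\tag{13}$$

*Case 1: all $a_j$ vanish.* Choose $\beta$ such that $\beta^\top b_j\ne0$ for some $j$. Take a minimal realization $(A,x_0\beta^\top,C)$ of $\mathbf e_1\beta^\top/s^n$. Since $CA^ix_0=0$ for $i\le n-2$, equation (13) gives
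$$\sum_{j<n}\mathcal A^j\mathcal Bb_j=\operatorname{col}\Big(\sum_{j<n}(\beta^\top b_j)A^jx_0,\ 0\Big).$$
The first component is nonzero. By Lemma 1.1, this plant is not reproduced.

*Case 2: $a(s)=\sum_ja_js^j\ne0$.* Choose a monic $\psi$ of degree $n$ that is coprime with a nonzero entry of $a$ and has no root in $\sigma(F)$. A minimal realization $(A,x_0,C)$ of $a/\psi$ has order $n$. The solution $X$ in Lemma 5 satisfies
$$(sI-F)^{-1}X-X(sI-A)^{-1}=-(sI-F)^{-1}LC(sI-A)^{-1}.$$
Multiply by $x_0$ and integrate along a contour that encloses $\sigma(F)$ but not $\sigma(A)$. With (13), this gives
$$Xx_0=-\psi(F)^{-1}\sum_{j<n}F^jLa_j\in\mathcal R(F,G).$$
Let $B=\varepsilon x_0\mathbf e_1^\top$, with $\varepsilon\ne0$, so that the plant is minimal. Then $\mathcal K=\mathcal R(F,G-XB)\subset\mathcal R(F,G)$. For small $\varepsilon$ the two spaces coincide, because rank is lower semicontinuous. Thus $Xx_0\in\mathcal K$, and the plant is not reproduced, by Lemma 5. ∎

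### E. Proof of Theorem 4.2

Let $\mathfrak P$ be the class of minimal plants with the given indices. If the indices are equal, [1, Thms. 3 and 4] show that the following tuning is strong on $\mathfrak P$: one copy of a controllable pair $(\Lambda,\ell)$ of order $\nu$ for each entry of $y$ and $u$, where $\Lambda$ is Hurwitz with distinct eigenvalues.

Now let $\nu=\nu_1>\nu_p$, so that $p\ge2$, $\nu\ge2$, and $n<p\nu$. Suppose that $(F,G,L)$ is strong on $\mathfrak P$. This class is nonempty (see step 3) and is preserved by shifts of $A$ and small changes of $B$. Theorem 3.1 therefore gives (7) and (8).

*1) The kernel of $\Pi$.* Fix a plant in $\mathfrak P$ and let $\mathcal K=\ker\Pi$. By (4), $\mathcal K$ is invariant under $F+LH$, and $F+LH=F$ on $\mathcal K$. Since $(F+LH,G)$ is controllable, $\mathcal K$ has at most $m$ nontrivial invariant polynomials. By (8), $\dim\mathcal K=\mu-n=\sum_{i\le m}\deg f_i$.

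Lemma 4.1 shows that $\mathcal K$ has an $F$-invariant complement and invariant polynomials $f_1,\dots,f_m$. It also shows that $A-\Pi LC$, which represents $F$ on $\mathbb R^\mu/\mathcal K$, has minimal polynomial $f_{m+1}$.

*2) A forbidden trajectory.* We have $\deg f_{m+1}\ge\nu>n/p\ge\deg f_{m+p}$. Let $\lambda$ be any root of $f_{m+1}/f_{m+p}$, and let $j\ge0$ be its multiplicity in $f_{m+p}$. The subspace
$$\mathcal S=\operatorname{im}(F-\lambda I)+\ker(F-\lambda I)^j\subset\mathbb C^\mu$$
has codimension $r$, the number of Jordan blocks of $F$ at $\lambda$ of size larger than $j$. Since $r\le m+p-1$, the space
$$\mathcal T_\lambda=\{(\bar y,\bar u):L\bar y+G\bar u\in\mathcal S\}$$
has dimension at least $m+p-r\ge1$. Take a nonzero element of it, chosen real if $\lambda$ is real. We claim that (9) has no solution for any plant in $\mathfrak P$.

By controllability, $\mathcal N=\ker[\,F+LH-\lambda I\ \ \ G\,]$ has dimension $m$. It contains the space $\{\operatorname{col}(\zeta,0):\zeta\in\mathcal K,\ F\zeta=\lambda\zeta\}$, which has dimension $m$ because $\lambda$ is a root of $f_m$. So the two spaces are equal.

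Suppose that (9) holds, and choose $\zeta_0$ with $\Pi\zeta_0=\bar x$. The vector
$$\kappa=(F+LH-\lambda I)\zeta_0+G\bar u=(F-\lambda I)\zeta_0+L\bar y+G\bar u$$
lies in $\mathcal K$ by the first expression and in $\mathcal S$ by the second. Project onto $\mathcal K$ along its invariant complement. All Jordan blocks of $F|_{\mathcal K}$ at $\lambda$ have size larger than $j$, so $\kappa=(F-\lambda I)\kappa'$ for some $\kappa'\in\mathcal K$. Then $\operatorname{col}(\zeta_0-\kappa',\bar u)\in\mathcal N$. This forces $\bar u=0$ and $\zeta_0\in\mathcal K$, hence $\bar y=0$, a contradiction.

*3) A plant with that trajectory.* Consider the polynomial description
$$\delta_1y_1-c\,y_p=\rho\,u,\qquad\delta_iy_i=y_{i-1},\quad i=2,\dots,p.\tag{14}$$
Here the $\delta_i$ are real and monic, and their degrees are a permutation of the $\nu_i$. The real polynomial $c$ has degree at most one, and $\rho\in\mathbb R[s]^{1\times m}$ has degree less than $\deg\delta_1$.

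The matrix $D$ of (14) is row reduced. Wherever $\rho(s)\ne0$, the columns of $y_1,\dots,y_{p-1}$ and one input column give full row rank. Hence (14) defines a plant in $\mathfrak P$ if $\rho=\mathbf e_1^\top$. It also does so if $c=0$ and $\rho$ does not vanish at any root of the $\delta_i$.

The class $\mathfrak P$ is invariant under real changes of input and output coordinates and under static output feedback. We use these transformations in the three cases below.

*(a) $\operatorname{Re}\bar y$ and $\operatorname{Im}\bar y$ are independent.* Then $\lambda\notin\mathbb R$. Take $\rho=\mathbf e_1^\top$, $c=0$, and $\delta_p(\lambda)\notin\mathbb R$. At $s=\lambda$, (14) has a solution with $y_p=1$ and $y_{p-1}=\delta_p(\lambda)$. The real and imaginary parts of its output are independent. A change of output coordinates turns this output into $\bar y$, and static feedback then turns the input into $\bar u$.

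*(b) $\bar y\ne0$ is a complex multiple of a real vector.* After scaling and the above transformations, $\bar y=\mathbf e_p$ and $\bar u=\mathrm i\gamma\mathbf e_1$. Here $\gamma$ is real, and $\gamma=0$ if $\lambda$ is real. Take $\rho=\mathbf e_1^\top$, $\deg\delta_p=\nu\ge2$, $\delta_p(\lambda)=0$, and $c(\lambda)=-\mathrm i\gamma$. Then $(\bar y,\bar u)$ solves (14) at $s=\lambda$.

*(c) $\bar y=0$.* Take $c=0$, $\deg\delta_1=\nu$, and $\rho\ne0$ with $\rho(\lambda)\bar u=0$. Choose the $\delta_i$ with roots away from the zeros of $\rho$. The condition on $\rho$ consists of at most two real equations in $m\nu$ unknowns, and of one equation if $\lambda$ is real. It can be met unless $m=1$, $\nu=2$, and $\lambda\notin\mathbb R$.

Each construction contradicts step 2.

*4) The remaining case.* We are left with $m=1$ and $\nu=2$, where every root $\lambda$ of $f_2/f_{p+1}$ is non-real and has $\mathcal T_\lambda=\{0\}\times\mathbb C$. Then $r\ge p$, so $\lambda$ and $\bar\lambda$ are roots of $f_i/f_{p+1}$ for $2\le i\le p$. By (8),
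$$2p-1\ \ge\ n\ \ge\ 2(p-1)+p\deg f_{p+1}.$$
Hence $f_{p+1}=1$ and $j=0$, so $G\in\operatorname{im}(F-\lambda I)$. Also, $\deg f_2\le n-2(p-2)\le3$ and $f_2$ has no real root, so $f_2=(s-\lambda)(s-\bar\lambda)$.

For any plant in $\mathfrak P$, put $A_o=A-\Pi LC$. Step 1 gives $f_2(A_o)=0$, and $\Pi F=A_o\Pi$ gives $B=\Pi G\in\operatorname{im}(A_o-\lambda I)$. Thus $A_oB=\bar\lambda B$. Since $A_o$ and $B$ are real, $B=0$, which contradicts controllability. ∎
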